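\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage,amsmath,amsfonts,algorithm,algpseudocode,hyperref}
\newcommand{\reals}{{\mbox{\bf R}}}

\begin{document}

\title{A Short Proof of Fast Exact Projection\\ onto CVaR Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short proof that the Euclidean projection onto a conditional
value-at-risk (CVaR) constraint with $m$ scenarios can be computed exactly in
$O(m\log m)$ operations, and in $O(m)$ operations for sorted input. This result
is due to Luxenberg, P\'erez-Pi\~neiro, Diamond, and Boyd, and independently to
Roth and Cui. One elementary inequality shows that every zero of an explicit
function of one variable yields the projection. Two binary searches and a linear
interpolation then find a zero. The argument uses no KKT system, follows no
solution path, and has no separate cases for ties or extreme CVaR levels. The
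same inequality verifies the algorithm of Luxenberg et al.\ in a few lines.
Searching at medians removes the sort and gives an $O(m)$ worst-case bound.
\end{abstract}

\tableofcontents

\section{Introduction}
A bound on conditional value-at-risk (CVaR) is a standard convex way to limit
large losses. When the losses are modeled by many scenarios, such bounds are
costly for general-purpose solvers. Luxenberg, P\'erez-Pi\~neiro, Diamond, and
Boyd \cite{cvqp} handle them by operator splitting, with one projection onto the
CVaR constraint per iteration. Convergence of the splitting method is classical.
The main result they prove is that the projection can be computed exactly for
the price of a sort.

Their proof follows the input vector as its largest entries are lowered and
become tied. It writes each direction of motion as a combination of constraint
normals, using a binomial identity. It then argues that the normals used earlier
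remain active, and checks a KKT system with one multiplier for each subset of
scenarios of a given size.

We give a proof that needs none of these steps. It has two parts. First, a direct
inequality shows that any zero of an explicit piecewise affine function $F$ gives
the projection. Second, $F$ changes sign between two explicit points, so
bisection over its breakpoints finds a zero. We never need to know whether $F$ is
monotone or whether its zero is unique.

\subsection{Conditional value-at-risk (CVaR)}
For $z\in\reals^m$ and a real number $k\in(0,m]$, let
\begin{equation}\label{e-fk}
f_k(z)=\inf_{\alpha\in\reals}\Big\{k\alpha+\sum_{i=1}^m(z_i-\alpha)_+\Big\},
\end{equation}
where $(x)_+=\max\{x,0\}$. With $k=(1-\beta)m$, the ratio $f_k(z)/k$ is the sample
CVaR of $z$ at level $\beta$, in the form given by Rockafellar and Uryasev
\cite{ru}. Bounding it by $\kappa$ therefore means $f_k(z)\leq d$, with
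$d=k\kappa$. For integer $k$, $f_k(z)$ is the sum of the $k$ largest entries of
$z$. We take \eqref{e-fk} as the definition.

\subsection{CVaR projection}
Given $v\in\reals^m$ and $d\in\reals$, the projection of $v$ is the solution of
\begin{equation}\label{e-proj}
\begin{array}{ll}
\mbox{minimize} & \|v-z\|_2^2\\
\mbox{subject to} & f_k(z)\leq d,
\end{array}
\end{equation}
with variable $z\in\reals^m$. As usual, we count arithmetic operations and
comparisons on real numbers.

\paragraph{Main result.}
\emph{For every $v\in\reals^m$, $k\in(0,m]$, and $d\in\reals$, problem
\eqref{e-proj} can be solved exactly in $O(m\log m)$ operations, and in $O(m)$
operations if $v$ is sorted. The constants do not depend on $v$, $k$, or $d$.}

\medskip\noindent
For integer $k$ this is the result of \cite[\S3--4]{cvqp}, where a fractional $k$
is rounded up. The proof below covers fractional $k$ without change.

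\subsection{Related work}
The projection has long been known to be determined by two thresholds. Wu, Ding,
Sun, and Toh \cite{wdst} find them by searching over pairs of indices, and Lapin,
Hein, and Schiele \cite{lhs} use two thresholds for the polar cone of
$\{z\mid f_k(z)\leq 0\}$. Davis \cite{davis} gives an $O(m\log m)$ pooling method
for the related ordered weighted $\ell_1$ ball. Independently of \cite{cvqp},
Roth and Cui \cite{rc} prove the main result for integer $k$ in two ways. One uses
parametric complementarity theory for $Z$-matrices, and the other an analysis of
the KKT conditions over the grid of index pairs. Wu and Ding \cite{wd} solve a
scalar equation for the multiplier to a given tolerance, with an isotonic
regression in each evaluation.

The closest work is that of Pan and Yan \cite{py}. They derive equations
equivalent to \eqref{e-opt} from the KKT conditions. They solve one of them to get
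the function we call $\ell$, and note that $\ell(t)<t$. They treat the other as an
implicit curve, defined on part of the line and evaluated by an inner iteration.
A coarse search and then an exact one intersect the two curves, and the solution
is recovered in three cases. Their initialization already uses the sign of our
function $F$ to choose starting points. They prove finite termination and observe
linear time empirically.

Thus the threshold equations and the functions $\ell$ and $F$ are not new here.
What we add is the observation that every real zero of $F$ can be certified
directly, so that a sign change is all an algorithm has to maintain. This
eliminates the implicit curve, the inner iteration, and the cases.

Our tools are also standard. Inequality \eqref{e-key} is the easy half of the dual
representation of CVaR. Bisection over breakpoints followed by interpolation is
the classical method for quadratic knapsack problems \cite{hkl,brucker}. The
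median search in \S\ref{s-ext} is an instance of prune-and-search \cite{brucker,mt},
which Condat \cite{condat} has recently applied on two levels to the
$\ell_{1,\infty}$ ball. Zhang et al.\ \cite{zhang} give a linear-time projection
onto a related top-$k$ simplex.

\subsection{Outline}
In \S\ref{s-prelim} we reduce the projection to finding a zero of $F$, and in
\S\ref{s-alg} we find one. These two sections are the whole proof of the main
result. A small example is worked in \S\ref{s-example}. In \S\ref{s-ext} we verify
the original algorithm of \cite{cvqp} and show how to avoid sorting.

\section{CVaR projection preliminaries}\label{s-prelim}
We work with the function minimized in the definition of $f_k(v)$,
\[
h(t)=kt+\sum_{i=1}^m(v_i-t)_+.
\]
Let $v_{[1]}\geq\cdots\geq v_{[m]}$ be the sorted entries of $v$, with
$v_{[0]}=\infty$ and $v_{[m+1]}=-\infty$. For $j=0,\ldots,m$,
\begin{equation}\label{e-pieces}
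h(t)=v_{[1]}+\cdots+v_{[j]}+(k-j)t
\qquad\mbox{when } v_{[j+1]}\leq t\leq v_{[j]}.
\end{equation}
The signs of the slopes $k-j$ show that $f_k(v)=\min_t h(t)=h(v_{[\lceil k\rceil]})$.
If this number is at most $d$, then $v$ is its own projection. So we assume from
now on that $h(t)>d$ for all $t$.

\subsection{Optimality condition}\label{s-opt}
\emph{If $a\leq b$ satisfy
\begin{equation}\label{e-opt}
h(a)=h(b)=d+k(b-a),
\end{equation}
then the unique solution of \eqref{e-proj} is given by}
\begin{equation}\label{e-z}
z_i=\min\{v_i,a\}+(v_i-b)_+,\qquad i=1,\ldots,m.
\end{equation}

To prove this, put $\lambda=b-a$ and $y=v-z$. Then $y_i=(v_i-a)_+-(v_i-b)_+$, so
\[
0\leq y_i\leq\lambda,\qquad \sum_{i=1}^m y_i=h(a)-h(b)+k\lambda=k\lambda.
\]
Hence, for every $w\in\reals^m$ and $\alpha\in\reals$,
\begin{equation}\label{e-key}
y^Tw=k\lambda\alpha+\sum_{i=1}^m y_i(w_i-\alpha)
\leq\lambda\Big(k\alpha+\sum_{i=1}^m(w_i-\alpha)_+\Big).
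\end{equation}
Taking the infimum over $\alpha$ gives $y^Tw\leq\lambda d$ for every feasible $w$.

Now take $w=z$ and $\alpha=a$. Equality holds in \eqref{e-key}, because
$y_i=\lambda$ when $z_i>a$ and $y_i=0$ when $z_i<a$. Since $(z_i-a)_+=(v_i-b)_+$,
the expression in large parentheses is $h(b)-k\lambda=d$. So $z$ is feasible, by
\eqref{e-fk}, and $y^Tz=\lambda d$. For every feasible $w$ we conclude that
\[
\|v-w\|_2^2=\|v-z\|_2^2+2y^T(z-w)+\|z-w\|_2^2\geq\|v-z\|_2^2+\|z-w\|_2^2,
\]
which proves the claim.

\subsection{Reduction to one variable}\label{s-scalar}
The second equation in \eqref{e-opt} gives $a$ explicitly in terms of $b$. Define
\[
\ell(t)=t-\frac{h(t)-d}{k}=\frac1k\Big(d-\sum_{i=1}^m(v_i-t)_+\Big),
\qquad F(t)=h(t)-h(\ell(t)).
\]
The first expression for $\ell$ shows that $\ell(t)<t$, and the second that $\ell$
is nondecreasing. If $b$ is any zero of $F$, then $a=\ell(b)$ and $b$ satisfy
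$a<b$ and \eqref{e-opt}, so \eqref{e-z} is the projection.

Call an interval $[p,q]$ a \emph{bracket} if $F(p)\leq0\leq F(q)$. Since $k\leq m$,
the function $h$ is nonincreasing on $(-\infty,v_{[m]}]$, and so $F(v_{[m]})\leq0$.
For $t\geq v_{[1]}$ we have $F(t)=kt-h(d/k)$. Therefore $[v_{[m]},T]$ is a
bracket, where
\[
T=\max\{v_{[1]},\,h(d/k)/k\}.
\]

\section{CVaR projection algorithm}\label{s-alg}
The slope of $F$ can change only where $t$ or $\ell(t)$ crosses an entry of $v$.
We use one binary search for each kind of breakpoint.

\subsection{Bisection step}
Suppose the first and last members of a nondecreasing list form a bracket.
Evaluate $F$ at a middle member. If the value is at most zero, discard the members
before it, and otherwise discard those after it. The ends of the remaining list
still form a bracket. To \emph{bisect} the list is to repeat this until two
adjacent members remain. Algorithm~\ref{a-proj} does so twice.

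\begin{algorithm}[ht]
\caption{CVaR projection}\label{a-proj}
\begin{algorithmic}[1]
\State Sort a copy of $v$. If $h(v_{[\lceil k\rceil]})\leq d$, return $v$.
\State Bisect the list $v_{[m]},\ldots,v_{[1]},T$ to get a bracket $[p,q]$.
\State Bisect the ordered list consisting of $p$, $q$, and the points
\[
p+(q-p)\,\frac{v_{[j]}-\ell(p)}{\ell(q)-\ell(p)}
\qquad\mbox{for all $j$ with }\ell(p)<v_{[j]}<\ell(q),
\]
to get a bracket $[p',q']$.
\State Set $b=p'$ if $F(p')=0$, and otherwise
$b=p'-F(p')(q'-p')/(F(q')-F(p'))$.
\State Return the vector \eqref{e-z}, with $a=\ell(b)$.
\end{algorithmic}
\end{algorithm}

\subsection{Complexity}
After sorting, we form the partial sums in \eqref{e-pieces} in $O(m)$ operations.
Each value of $h$, $\ell$, or $F$ then costs $O(\log m)$, by binary search for the
index $j$. The two lists have at most $m+2$ members and inherit their order from
the sorted entries. They take $O(m)$ operations to build and $O(\log^2m)$ to
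bisect. The output takes another $O(m)$. The total is $O(m)$, plus $O(m\log m)$ if
$v$ has to be sorted.

\subsection{Correctness}
No entry of $v$ lies strictly between $p$ and $q$, so $h$ and $\ell$ are affine on
$[p,q]$. The points inserted in line~3 are therefore the preimages under $\ell$ of
the entries strictly between $\ell(p)$ and $\ell(q)$. Since $p'$ and $q'$ are
adjacent in that list, no entry lies strictly between $\ell(p')$ and $\ell(q')$.
It follows that $h(\ell(t))$, and hence $F(t)$, is affine on the bracket
$[p',q']$. So line~4 finds a zero of $F$, and by \S\ref{s-scalar} the output is the
projection. This proves the main result.

\section{Numerical example}\label{s-example}
Take $v=(5,3,2,0)$, $k=2$, and $d=5$, so that $f_k(v)=8$ and $T=5$. At $t=0,2,3,5$
the values of $F$ are $-5,-3/2,-1/2,2$, and the first bisection gives $[3,5]$. On
this interval $\ell$ rises from $3/2$ to $5/2$, crossing the entry $2$ at $t=4$.
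Since $F(4)=1$, the second bisection gives $[3,4]$. Interpolation yields $b=10/3$
and $a=5/3$, for which all three expressions in \eqref{e-opt} equal $25/3$. The
projection is $z=(10/3,5/3,5/3,0)$.

We have run no timing experiments and make no claim about practical speed.

\section{Extensions and variations}\label{s-ext}
The main result does not depend on this section.

\paragraph{The decrease algorithm.}
The condition of \S\ref{s-opt} also shows that the particular algorithm of
\cite[\S4]{cvqp} returns the projection in at most $m$ constant-time steps. Let $k$
be an integer and let $v$ be sorted, so that $v_j=v_{[j]}$. That algorithm keeps
indices $0\leq i<k\leq j\leq m$, a number $S$, and numbers $a$ and $\eta$ that
represent the vector
\begin{equation}\label{e-state}
(v_1-\eta,\ldots,v_i-\eta,\;a,\ldots,a,\;v_{j+1},\ldots,v_m).
\end{equation}
It starts from $i=k-1$, $j=k$, $a=v_k$, $\eta=0$, and $S=h(v_k)$. (In the notation
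of \cite{cvqp}, $i=n_u$, $j=n_u+n_t$, and $a=a_t$. We count entry $k$ as an initial
tied block of length one, which makes their first step a case of their general
step.) A step lowers $a$ at unit rate, raises $\eta$ at rate $r=(j-i)/(k-i)$, and
lowers $S$ at rate $ir+k-i>0$. The algorithm stops when $S=d$. A step ends earlier
if $a$ is about to fall below $v_{j+1}$, and then $j$ is incremented, or if
$v_i-\eta$ is about to fall below $a$, and then $i$ is decremented.

To verify it, put $b=a+\eta$, which rises at rate $r-1=(j-k)/(k-i)\geq0$. The index
updates keep $a\in[v_{j+1},v_j]$ and $b\in[v_{i+1},v_i]$, so \eqref{e-state} is the
vector \eqref{e-z}. By \eqref{e-pieces}, both $h(a)$ and $h(b)$ rise at rate $j-k$.
So does $S+k\eta$, since $kr-(ir+k-i)=j-k$. These three quantities start equal, so
they stay equal, and when $S=d$ this is exactly \eqref{e-opt}. Finally, $j-i$
starts at $1$, never exceeds $m$, and grows at every step but the last. Hence there
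are at most $m$ steps.

\paragraph{Linear time without sorting.}
The projection of an unsorted vector can be computed in $O(m)$ operations in the
worst case. We use the theorem of Blum et al.\ \cite{bfprt} that the element of any
given rank among $N$ numbers can be found in $O(N)$ operations. With it, the
feasibility test and the initial bracket cost $O(m)$.

For the current bracket $[p,q]$, keep the list $U$ of entries of $v$ in $(p,q)$ and
the list $L$ of entries in $(\ell(p),\ell(q))$. On $[p,q]$, the terms of $h$ that
do not come from $U$ are affine, and we store their sum. We do the same for $L$ on
$[\ell(p),\ell(q)]$. Let $N=1+|U|+|L|$. For any $t\in[p,q]$ we can then evaluate
$F(t)$, replace one endpoint by $t$ so as to keep a bracket, and update the lists
and sums, all in $O(N)$ operations. Call this a \emph{cut} at $t$.

A cut at a median of $U$ removes at least half of $U$. A cut at a point where
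$\ell$ equals a median $c$ of $L$ removes at least half of $L$. To find such a
point, note that $\ell-c$ changes sign on $[p,q]$ and can be evaluated from $U$ and
its stored sum. Working on a copy of these data, make cuts for $\ell-c$ at medians
of $U$ until $U$ is empty, and then interpolate. The list sizes decrease
geometrically, so this costs $O(N)$.

One round of cost $O(N)$ thus halves both lists (an empty list is skipped), and
all rounds together cost $O(m)$. When both lists are empty, $F$ is affine on the
bracket, and lines 4 and~5 of Algorithm~\ref{a-proj} give the projection.

\end{document}
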